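\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathrm{Pr}\{#1\}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\LEM}{\ensuremath{\mathtt{LEM}}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Guarantees for Learning-aided Control\\ in Energy Harvesting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Huang's performance theorem for the learning-aided energy management algorithm ($\LEM$). The setting is that of the original theorem: finitely many i.i.d.\ network states, queues with idle fill, and a polyhedral (sharp) dual function whose optimal data multipliers are positive. The proof rests on two facts. First, dual learning returns the optimal multiplier \emph{exactly}, except with a probability that is exponentially small in the learning time. Second, the hyperbolic cosine of the distance from the queue vector to a fixed target satisfies a geometric drift inequality in every later slot. For control parameter $V$, these facts give the queue bounds, the $O(1/V)$ utility gap, the dropping rate, the convergence time, and an $O(\log(V)^2)$ average delay for almost all packets at each queue with a $\Theta(1)$ arrival rate. The proof also allows a shorter learning phase and a smaller queue offset. With these choices, the mean backlogs, the mean energy levels and the convergence time are $O(\log(V)^2)$ rather than polynomial in $V$.
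\end{abstract}

\section{Introduction}
A node that lives on harvested energy can spend only what it has stored. A controller for a network of such nodes must therefore keep the batteries away from empty while it admits and routes traffic, often without knowing the statistics of the channels or the energy sources. In this paper we revisit the analysis of one such controller, the learning-aided energy management algorithm ($\LEM$) of Huang \cite{huang15}. $\LEM$ observes the network for a while, solves an empirical dual problem, and then runs a queue-based rule whose weights are shifted by the learned multiplier.

Several lines of work bear on this algorithm. Work \cite{hn13} develops queue-based control for multihop energy harvesting networks, and \cite{yn18} treats a device with outdated state information. Work \cite{hn11} shows that, when the dual function is polyhedral, the queue vector concentrates exponentially around the optimal multiplier. Work \cite{lifo} turns this concentration into a delay bound for Last-In-First-Out (LIFO) service, and \cite{hlh14} introduces dual learning. Later concentration results for sharp objectives include \cite{sn14} and \cite{lwy22}, which pass through drift bounds of the type due to Hajek \cite{hajek}.

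However, the only proof of the guarantees for $\LEM$ that we know of, the one in \cite{huang15}, has many parts. It uses a slackness assumption to bound the empirical multipliers, estimates the learning error, and carries that error through a quadratic drift argument with an augmenting term. It also needs a concentration theorem whose proof is omitted there, and it imports a duality theorem, a rate lemma, a LIFO delay theorem and a hitting time theorem.

Most of this can be avoided. Under the polyhedral hypothesis, the dual function grows linearly away from its minimizer, while the sampling error is a function with a small Lipschitz constant. Such an error cannot move the minimizer, so there is no learning error to carry. Every queue then has the same explicit target, and one Taylor expansion shows that the queues stay near it. The only outside result used to prove the theorems, beyond calculus and basic probability, is Hoeffding's inequality.

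The ingredients have precedents. That sampling can recover a sharp minimizer exactly, with exponentially small failure probability, goes back to Shapiro and Homem-de-Mello \cite{shm00}. The function $\cosh(\eta\|\cdot\|)$ is Pinelis's device for vector-valued martingales \cite{pinelis}. Here it replaces the route of \cite{hn11,sn14}, which goes from the squared distance to the distance and then to its exponential. The view of the queues as a subgradient iteration is from \cite{hn11}, the counting argument for delay is from \cite{lifo}, and the exchange argument for the learning phase is from \cite{hn13,huang15}. We prove each of these steps in the form we need.

Our contributions, all under the hypotheses of \cite[Theorem 1]{huang15}, are the following.
\begin{itemize}
\item We derive that theorem, and the convergence result \cite[Theorem 2]{huang15}, from two short lemmas. We use no slackness assumption, no quadratic drift and no drift augmentation.
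\item We obtain the queue bounds at every time after an explicit transient, with leading constant $1$ in place of $3/2$.
\item We show that the learning time and the queue offset can both be $\Theta(\log(V)^2)$. The mean queue sizes and the convergence time are then $O(\log(V)^2)$.
\end{itemize}

Section \ref{sec:model} gives the model and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:perf} states the results and Section \ref{sec:con} concludes. The proofs are in Appendices A--D. Appendix E is not part of the proof; it shows why a convention on dropped packets is needed.

\section{The System Model}\label{sec:model}
The model is that of \cite{huang15}. The network is a directed graph with in- and out-degrees at most $d_{\max}$, and time is slotted. The network state $m(t)\in\{1,\dots,M\}$ describes the channels and the harvestable energy. It is i.i.d.\ with unknown distribution $\bv{\pi}$ and is observed at the start of slot $t$. Norms are Euclidean, $[s]^+=\max(s,0)$, and logarithms are natural.

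\subsection{Traffic, Transmission and Harvesting}
In state $m$, an \emph{action} $a$ consists of the following choices.
\begin{itemize}
\item Node $n$ admits $R_n^{(k)}\in[0,R_{\max}]$ packets for destination $k$. The utility of the action is $f(a)=U_{tot}(\bv{R})=\sum_{n,k}U_n^{(k)}(R_n^{(k)})$, where each $U_n^{(k)}$ is increasing, concave and continuously differentiable.
\item A power vector $\bv{P}=(P_{[n,l]})\succeq\bv{0}$ is chosen from a compact set $\mathcal{P}^m$ in which $\sum_lP_{[n,l]}\le P_{\max}$ for each $n$. Link $[n,l]$ then has rate $\mu_{[n,l]}(m,\bv{P})\in[0,\mu_{\max}]$.
\item Commodity rates $\mu^{(k)}_{[n,l]}\ge0$ are chosen with $\sum_k\mu^{(k)}_{[n,l]}\le\mu_{[n,l]}(m,\bv{P})$.
\item Node $n$ harvests $e_n\in[0,h_n^m]$ units of energy, where $h_n^m\le h_{\max}$.
\end{itemize}
The power model has the following \emph{switch-off property} for some constant $\kappa$. Setting one entry $P_{[n,l]}$ of a vector in $\mathcal{P}^m$ to zero gives a vector in $\mathcal{P}^m$, lowers the rate of link $[n,l]$ by at most $\kappa P_{[n,l]}$, and lowers no other rate.

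\subsection{Queueing Dynamics}
Node $n$ keeps a LIFO data queue $Q_n^{(k)}$ for each commodity $k\ne n$. Each transmitting node also has an energy queue $E_n$. We list all of them in one vector $\bv{q}=(\bv{Q},\bv{E})\in\mathbb{R}^d$, with $\bv{q}(0)=\bv{0}$. An action gives queue $j$ an arrival $A_j$ and a service $S_j$:
\begin{align*}
&\text{for }Q_n^{(k)}: & A_j&=R_n^{(k)}+\textstyle\sum_{l}\mu^{(k)}_{[l,n]}, & S_j&=\textstyle\sum_l\mu^{(k)}_{[n,l]};\\
&\text{for }E_n: & A_j&=e_n, & S_j&=\textstyle\sum_lP_{[n,l]}.
\end{align*}
These lie in $[0,\gamma]$, where $\gamma\triangleq\max(R_{\max}+d_{\max}\mu_{\max},P_{\max},h_{\max})$. The net input $\bv{y}(a)\triangleq\bv{A}-\bv{S}$ therefore satisfies $\|\bv{y}(a)\|\le G\triangleq\gamma\sqrt d$.

A node that is assigned more power than it has stored spends what it has and drops the packets it was to send. With \emph{idle fill}, null packets take the place of packets that are missing or dropped. Hence every queue obeys
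\begin{equation}\label{eq:dyn}
q_j(t+1)=[q_j(t)-S_j(t)]^++A_j(t).
\end{equation}

\subsection{Utility Maximization}
Let $\overline{\bv{r}}=\lim_{T}\frac1T\sum_{t<T}\E\bv{R}(t)$, which we assume exists, as in \cite{huang15}. A policy is \emph{feasible} if it never assigns more power than is stored and the time average of $\sum_{n,k}\E Q_n^{(k)}(t)$ is finite. We write $\bv{r}^*$ for a rate vector that maximizes $U_{tot}(\overline{\bv{r}})$ over feasible policies.

Packet rates are also time averages of expectations. For a set of packets at a queue, let $n(T)$ be the amount that has left by time $T$, and let $w(T)$ be the total waiting time of that amount. The set has rate $\liminf_T\E n(T)/T$ and average delay $\limsup_T\E w(T)/\E n(T)$. Appendix C also gives a sample path version of the delay bound.

\subsection{Discussion of the Model}
In \cite{huang15} the data recursion is displayed as an inequality. The algorithm there prescribes idle fill, its analysis lets dropping change only the energy recursion, and the results it takes from \cite{hn11,lifo} concern the equality \eqref{eq:dyn}. We therefore work with \eqref{eq:dyn}. Appendix E shows that the claim on the dropping rate is false if dropped packets are not replaced at the receiver.

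As in \cite{huang15}, the energy queues have no cap. Storage needs are measured by their means and tails.

\section{Algorithm Design via Learning}\label{sec:alg}
\subsection{The Dual Function}
Fix $V\ge1$. A multiplier $\bv{x}=(\bv{v},\bv{\nu})$ assigns a price $v_n^{(k)}$ to each data queue and a price $\nu_n$ to each energy queue. Define
\begin{equation}\label{eq:dual}
g_m(\bv{x})\triangleq\max_{a\text{ in state }m}\big\{Vf(a)-\bv{x}\cdot\bv{y}(a)\big\},\qquad g(\bv{x})\triangleq\sum_m\pi_mg_m(\bv{x}).
\end{equation}
The maxima are assumed to be attained, as the algorithm requires. The dual problem is to minimize $g$ over $\Lambda\triangleq\{\bv{x}:\bv{v}\succeq\bv{0}\}$, and $\bv{x}^*=(\bv{v}^*,\bv{\nu}^*)$ denotes a minimizer. With $v_k^{(k)}=0$, the maximand is
\begin{equation}\label{eq:expand}
\sum_{n,k}\Big[VU_n^{(k)}(R_n^{(k)})-v_n^{(k)}R_n^{(k)}\Big]
+\sum_{[n,l],k}\mu^{(k)}_{[n,l]}\big(v_n^{(k)}-v_l^{(k)}\big)
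+\sum_n\nu_n\Big[\sum_lP_{[n,l]}-e_n\Big].
\end{equation}

\subsection{Learning-aided Energy Management}
The algorithm has an integer learning time $T_L$ and an offset $H$. Let $\bv{\theta}$ be the vector with all entries equal to $V\log(V)$.

\underline{$\LEM$ \cite{huang15}:}
\begin{itemize}
\item \textbf{Learning:} At time $T_L$, form the empirical distribution $\hat{\bv{\pi}}$ of $m(0),\dots,m(T_L-1)$. Find a minimizer $\hat{\bv{x}}$ of $\hat g\triangleq\sum_m\hat\pi_mg_m$ over $\Lambda$.
\item \textbf{Prices:} Let $\bv{X}(t)=(\bv{Q}(t),\bv{E}(t)-\bv{\theta})$ for $t<T_L$, and $\bv{X}(t)=\bv{q}(t)+\hat{\bv{x}}-H\bv{1}$ for $t\ge T_L$.
\item \textbf{Control:} In slot $t$, take an action that attains $g_{m(t)}(\bv{X}(t))$, and update the queues by \eqref{eq:dyn}. $\Diamond$
\end{itemize}

\subsection{Remarks on $\LEM$}
The admission, power, routing and harvesting rules of \cite{huang15} together maximize \eqref{eq:expand}, so they carry out the control step above. In the notation of that paper, $\bv{X}(t)=(\hat{\bv{Q}}(t),\hat{\bv{E}}(t)-\bv{\theta})$, and the perturbed dual learning step returns $\hat{\bv{x}}+(\bv{0},\bv{\theta})$. Thus $\bv{\theta}$ cancels after time $T_L$. The parameters used there are
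\begin{equation}\label{eq:orig}
T_L=\lceil V^c\rceil,\qquad H=V^{1-c/2}\log(V)^2,\qquad c\in(0,1).
\end{equation}

\section{Performance Analysis}\label{sec:perf}
\subsection{Assumptions}
\begin{assumption}\label{as:poly}
The system is \emph{polyhedral}: for some $\rho>0$ independent of $V$,
\begin{equation}\label{eq:sharp}
g(\bv{x})\ge g(\bv{x}^*)+\rho\|\bv{x}-\bv{x}^*\|\qquad\text{for all }\bv{x}\in\Lambda.
\end{equation}
Moreover, every entry of $\bv{v}^*$ is positive. $\Diamond$
\end{assumption}

These are the hypotheses of \cite[Theorem 1]{huang15}; the slackness assumption of that paper will not be used. By \eqref{eq:sharp}, $\bv{x}^*$ is unique. Since $g(V\bv{x})/V$ does not depend on $V$, we have $\bv{x}^*=V\bv{x}^\circ$ for a fixed vector $\bv{x}^\circ$. Each $g_m$ is a maximum of affine functions with slopes of norm at most $G$. Hence it is $G$-Lipschitz, and $\rho\le G$. We use the following constants, none of which depends on $V$:
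\[
\eta\triangleq\frac{\rho}{2G^2},\qquad \alpha\triangleq\frac{\eta\rho}{2},\qquad C_0\triangleq\max\Big(\frac{2G^2M^2}{\rho^2},\frac1\eta\Big).
\]
Note that $\eta G\le1/2$ and $\alpha\le1/4$.

\begin{assumption}\label{as:par}
Both $T_L$ and $H$ are at least $C_0\log(V)^2$, and both are $o(V)$. $\Diamond$
\end{assumption}

The choice \eqref{eq:orig} satisfies Assumption \ref{as:par} for every $c\in(0,1)$ once $V$ is large. Below, ``$V$ is large'' means that also
\begin{equation}\label{eq:large}
\gamma\le H\le\min_{n,k}v_n^{(k)*}\qquad\text{and}\qquad(1+\kappa)\gamma T_L<V\log(V).
\end{equation}
The two assumptions guarantee \eqref{eq:large} for all $V$ beyond some threshold.

\subsection{Performance Results}
The first lemma says that learning is exact. Let $\mathcal{E}$ be the event that $|\hat\pi_m-\pi_m|<\rho/(GM)$ for all $m$.

\begin{lemma}\label{lem:exact}
Under Assumption \ref{as:poly}, $\prob{\mathcal{E}}\ge1-2M\exp(-2T_L\rho^2/(GM)^2)$. On $\mathcal{E}$, the only minimizer of $\hat g$ over $\Lambda$ is $\bv{x}^*$. $\Diamond$
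\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

In particular, the learning error of order $V^{1-c/2}\log(V)$ in \cite[Lemma 2]{huang15} is only an upper bound. On $\mathcal{E}$, for all $t\ge T_L$,
\begin{equation}\label{eq:z}
\bv{X}(t)=\bv{x}^*+\bv{z}(t),\qquad\text{where }\bv{z}(t)\triangleq\bv{q}(t)-H\bv{1}.
\end{equation}
So the prices are optimal exactly when every queue has size $H$. The second lemma says that the queues stay near that point. We write $\E_t$ for the expectation given the history before slot $t$, and set
\[
\Phi(t)\triangleq\cosh(\eta\|\bv{z}(t)\|),\qquad T_1\triangleq T_L+\frac{2\sqrt d}{\rho}(H+\gamma T_L).
\]

\begin{lemma}\label{lem:drift}
Suppose Assumptions \ref{as:poly} and \ref{as:par} hold and $V$ is large. Conditioned on $\mathcal{E}$,
\begin{align}
\E_t\Phi(t+1)&\le(1-\alpha)\Phi(t)+2\alpha&&\text{for all }t\ge T_L,\label{eq:drift}\\
\E e^{\eta\|\bv{z}(t)\|}&\le6&&\text{for all }t\ge T_1.\quad\Diamond\label{eq:mgf}
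\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:poly} and \ref{as:par} hold and $V$ is large. Then $\prob{\mathcal{E}}\ge1-2MV^{-4\log(V)}$. Conditioned on $\mathcal{E}$, $\LEM$ has the following properties.
\begin{enumerate}
\item[(a)] For every data or energy queue $j$, every $t\ge T_1$ and every $b\ge0$,
\[
\E q_j(t)\le H+2/\eta,\qquad\prob{|q_j(t)-H|\ge b}\le6e^{-\eta b}.
\]
\item[(b)] Every data queue $j$ with arrival rate $\lambda_j>0$ has a set of packets of rate $\tilde\lambda_j\ge[\lambda_j-6\gamma V^{-\log(V)}]^+$ whose average delay at $j$ is at most $2(\log(V)^2/\eta+\gamma)/\tilde\lambda_j$.
\item[(c)] No packet is dropped before $T_L$, the dropping rate is at most $10d\gamma V^{-\log(V)}$, and
\[
U_{tot}(\overline{\bv{r}})\ge U_{tot}(\bv{r}^*)-\frac{2G}{\eta V}-10G\|\bv{x}^\circ\|V^{-\log(V)}=U_{tot}(\bv{r}^*)-O(1/V).\quad\Diamond
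\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

With the parameters \eqref{eq:orig}, this gives \cite[Theorem 1]{huang15}. Part (a) holds at each time $t\ge T_1$, so it gives the time-average and steady state bounds stated there, with $H$ in place of $\frac32H$. The bound in Part (b) is $O(\log(V)^2)$ when $\lambda_j=\Theta(1)$. The factor $1/\tilde\lambda_j$ is also implicit in the $O(\cdot)$ of \cite{huang15}, whose delay bound is that of \cite[Theorem 4]{lifo}.

Lemma \ref{lem:drift} also controls the convergence time, defined as in \cite{hlh14,huang15}.

\begin{definition}
For $D>0$, the convergence time is $T_D\triangleq\inf\{t:\|\bv{X}(t)-\bv{x}^*\|<D\}$. $\Diamond$
\end{definition}

\begin{theorem}\label{thm:conv}
Under the conditions of Theorem \ref{thm:main}, and with $D=3/\eta$, we have $\E\{T_D\mid\mathcal{E}\}\le2T_1=O(T_L+H)$. $\Diamond$
\end{theorem}
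\begin{IEEEproof}See Appendix D.\end{IEEEproof}

With \eqref{eq:orig}, this is the bound $O(V^c+V^{1-c/2}\log(V)^2)$ of \cite[Theorem 2]{huang15}. Assumption \ref{as:par} also allows $T_L=H=\lceil C_0\log(V)^2\rceil$. Parts (b) and (c) are then unchanged, while the mean queue sizes and the convergence time become $O(\log(V)^2)$. If $C_0$ is unknown, the choice $T_L=H=\lceil\log(V)^3\rceil$ gives $O(\log(V)^3)$ for all sufficiently large $V$.

\section{Conclusion}\label{sec:con}
For i.i.d.\ states and queues with idle fill, the guarantees for $\LEM$ follow from two uses of the polyhedral condition. The condition makes the learned multiplier exact with high probability, and it gives the queues a drift of constant size toward their common target. The same argument shows that, under this condition, a polylogarithmic learning time and offset suffice.

\section*{Appendix A -- Proof of Lemma \ref{lem:exact}}
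\begin{IEEEproof}
Hoeffding's inequality \cite{hoeffding} states that the mean of $T_L$ i.i.d.\ variables in $[0,1]$ differs from its expectation by $s$ or more with probability at most $2e^{-2T_Ls^2}$. Taking $s=\rho/(GM)$ and a union bound over $m$ gives the bound on $\prob{\mathcal{E}}$.

The function $\hat g-g=\sum_m(\hat\pi_m-\pi_m)g_m$ is Lipschitz with constant $L=G\sum_m|\hat\pi_m-\pi_m|$, and $L<\rho$ on $\mathcal{E}$. By \eqref{eq:sharp}, every $\bv{x}\in\Lambda$ other than $\bv{x}^*$ then satisfies
\[
\hat g(\bv{x})-\hat g(\bv{x}^*)\ge(\rho-L)\|\bv{x}-\bv{x}^*\|>0.
\]
\end{IEEEproof}

\section*{Appendix B -- Proof of Lemma \ref{lem:drift}}
The event $\mathcal{E}$ depends only on the states before $T_L$, so conditioning on it leaves the later states i.i.d.\ with distribution $\bv{\pi}$. From here through Appendix D, probabilities and expectations concerning $\LEM$ are conditioned on $\mathcal{E}$.

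\begin{IEEEproof}
Fix $t\ge T_L$. Write $\bv{X}$ and $\bv{z}$ for $\bv{X}(t)$ and $\bv{z}(t)$, and write $f$ and $\bv{y}$ for the utility and net input of the action taken.

(\textbf{The net input points toward the target.}) The action is a maximizer in \eqref{eq:dual} at $\bv{X}$, and it is a candidate at $\bv{x}^*$. Hence
\begin{equation}\label{eq:two}
g(\bv{X})=\E_t\{Vf-\bv{X}\cdot\bv{y}\},\qquad g(\bv{x}^*)\ge\E_t\{Vf-\bv{x}^*\cdot\bv{y}\}.
\end{equation}
We have $\bv{X}\in\Lambda$ by \eqref{eq:large} and \eqref{eq:z}. Subtracting the two relations and using \eqref{eq:sharp} gives
\begin{equation}\label{eq:inward}
\bv{z}\cdot\E_t\bv{y}\le g(\bv{x}^*)-g(\bv{X})\le-\rho\|\bv{z}\|.
\end{equation}

(\textbf{Underflow only helps.}) If $q_j(t)\ge S_j(t)$, then $z_j(t+1)=z_j+y_j$. Otherwise $z_j+y_j<z_j(t+1)=A_j(t)-H\le0$, because $H\ge\gamma$. In both cases $|z_j(t+1)|\le|z_j+y_j|$, so $\|\bv{z}(t+1)\|\le\|\bv{z}+\bv{y}\|$.

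(\textbf{Taylor expansion.}) The function $F(\bv{z})=\cosh(\eta\|\bv{z}\|)$ is smooth, since it is a power series in $\|\bv{z}\|^2$. Its gradient is $\eta\sinh(\eta\|\bv{z}\|)\,\bv{z}/\|\bv{z}\|$, which is zero at the origin. Its Hessian has eigenvalue $\eta^2F(\bv{z})$ along $\bv{z}$, and eigenvalue $\eta\sinh(\eta\|\bv{z}\|)/\|\bv{z}\|\le\eta^2F(\bv{z})$ in the orthogonal directions. On the segment from $\bv{z}$ to $\bv{z}+\bv{y}$ we have $F\le e^{\eta G}F(\bv{z})\le2F(\bv{z})$. Therefore
\[
\Phi(t+1)\le F(\bv{z}+\bv{y})\le\Phi(t)+\nabla F(\bv{z})\cdot\bv{y}+\eta^2G^2\,\Phi(t).
\]
Now take $\E_t$, and use \eqref{eq:inward}, $\sinh\ge\cosh-1$, $\eta\rho=2\alpha$ and $\eta^2G^2\le\alpha$. We get
\[
\E_t\Phi(t+1)\le\Phi(t)-2\alpha\big(\Phi(t)-1\big)+\alpha\Phi(t),
\]
which is \eqref{eq:drift}.

(\textbf{Iteration.}) Since $0\le q_j(T_L)\le\gamma T_L$ for all $j$,
\begin{equation}\label{eq:start}
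\log\Phi(T_L)\le\eta\sqrt d\,(H+\gamma T_L)=\alpha(T_1-T_L).
\end{equation}
By \eqref{eq:drift}, $\E\Phi(t+1)-2\le(1-\alpha)(\E\Phi(t)-2)$. Hence $\E\Phi(t)\le2+e^{-\alpha(t-T_L)}\E\Phi(T_L)\le3$ for $t\ge T_1$. As $e^s\le2\cosh s$, this proves \eqref{eq:mgf}.
\end{IEEEproof}

\section*{Appendix C -- Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
The bound on $\prob{\mathcal{E}}$ follows from Lemma \ref{lem:exact} and $T_L\ge C_0\log(V)^2$.

(Part (a) -- \textbf{Queues}) Apply Jensen's and Markov's inequalities to \eqref{eq:mgf}. For $t\ge T_1$ they give
\begin{equation}\label{eq:tail}
\E\|\bv{z}(t)\|\le\frac{\log 6}{\eta}\le\frac2\eta,\qquad\prob{\|\bv{z}(t)\|\ge b}\le6e^{-\eta b}.
\end{equation}
Part (a) follows because $|q_j(t)-H|\le\|\bv{z}(t)\|$.

(Part (b) -- \textbf{Delay}) Let $b=\log(V)^2/\eta$. Call a packet \emph{good} if it arrives at queue $j$ in a slot $t\ge T_1$ with $|q_j(t)-H|<b$. By \eqref{eq:tail}, the other packets arrive at rate at most $6\gamma V^{-\log(V)}$.

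A good packet is placed at a height between $H-b-\gamma$ and $H+b+\gamma$ in the queue. Under LIFO it keeps that height until it leaves. So at most $2(b+\gamma)$ good packets are present at any time. It follows that good packets leave at the rate at which they arrive, and that their total waiting time up to $T$ is at most $2(b+\gamma)T$. Dividing by the expected amount that has left proves Part (b). The argument is the same whether or not null packets are counted.

(Part (c) -- \textbf{Dropping}) Before $T_L$, all queues are at most $\gamma T_L$. After optimizing the commodity rates, the part of \eqref{eq:expand} that depends on $\bv{P}$ is
\[
\sum_{[n,l]}\Big[W_{[n,l]}\,\mu_{[n,l]}(m,\bv{P})+\big(E_n(t)-V\log(V)\big)P_{[n,l]}\Big],
\]
where $W_{[n,l]}=\max_k[Q_n^{(k)}(t)-Q_l^{(k)}(t)]^+\le\gamma T_L$. By the switch-off property and \eqref{eq:large}, setting a positive entry $P_{[n,l]}$ to zero raises this sum by at least $(V\log(V)-(1+\kappa)\gamma T_L)P_{[n,l]}>0$. So $\LEM$ uses no power before $T_L$, and it drops nothing.

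Call a slot \emph{low} if $q_j(t)<\gamma$ for some $j$. For $t\ge T_1$, we use \eqref{eq:tail}, $\eta\gamma\le1/2$ and $\eta H\ge\log(V)^2$ to get
\begin{equation}\label{eq:low}
\prob{\text{slot }t\text{ is low}}\le6e^{-\eta(H-\gamma)}\le10V^{-\log(V)}.
\end{equation}
Packets are dropped only in low slots, and at most $d\gamma$ per slot. This gives the dropping rate.

(Part (c) -- \textbf{Utility}) For $t\ge T_L$, the equality in \eqref{eq:two} together with $g(\bv{X}(t))\ge g(\bv{x}^*)$ gives
\begin{equation}\label{eq:util}
V\E_tf(t)=g(\bv{X}(t))+\bv{X}(t)\cdot\E_t\bv{y}(t)\ge g(\bv{x}^*)+\bv{x}^*\cdot\E_t\bv{y}(t)-G\|\bv{z}(t)\|.
\end{equation}
By \eqref{eq:dyn}, $\bv{y}(t)$ equals $\bv{q}(t+1)-\bv{q}(t)$ outside low slots, and differs from it by at most $G$ in norm in low slots. Since $\E\bv{q}(T)$ is bounded in $T$, \eqref{eq:low} yields
\[
\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}\E\bv{y}(t)\Big\|\le10GV^{-\log(V)}.
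\]
Now average \eqref{eq:util} over time and divide by $V$. Using \eqref{eq:tail}, $\bv{x}^*=V\bv{x}^\circ$ and the concavity of $U_{tot}$, we obtain
\[
U_{tot}(\overline{\bv{r}})\ge\frac{g(\bv{x}^*)}{V}-\frac{2G}{\eta V}-10G\|\bv{x}^\circ\|V^{-\log(V)}.
\]

It remains to prove weak duality, $g(\bv{x}^*)\ge VU_{tot}(\bv{r}^*)$. First, $\bv{\nu}^*\preceq\bv{0}$. Indeed, replacing a positive $\nu_n$ by $0$ cannot increase the maximum of \eqref{eq:expand}: the best harvesting term stays $0$, and the power term does not grow. As $\bv{x}^*$ is the unique minimizer, no $\nu_n^*$ is positive.

Take any feasible policy, with rate vector $\bv{r}$. Ignore its null packets, and let $\mu^{(k)}_{[n,l]}(t)$ be the amounts of real packets moved. These choices are still actions, and now $\sum_{t<T}\bv{y}(t)=\bv{q}(T)$. Replacing the admissions $\bv{R}(t)$ by $\bv{r}$ gives another action, so
\[
VU_{tot}(\bv{r})-\bv{x}^*\cdot\bv{y}(t)-\bv{v}^*\cdot(\bv{r}-\bv{R}(t))\le g_{m(t)}(\bv{x}^*).
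\]
Take expectations, average over $t<T$, and use $\bv{\nu}^*\cdot\bv{E}(T)\le0$. This gives
\[
VU_{tot}(\bv{r})\le g(\bv{x}^*)+\frac{\bv{v}^*\cdot\E\bv{Q}(T)}{T}+o(1).
\]
The policy has a finite average backlog, so the middle term tends to $0$ along a subsequence. Hence $VU_{tot}(\bv{r})\le g(\bv{x}^*)$.
\end{IEEEproof}

\emph{Remark (sample paths).} Part (b) also holds almost surely for sample path rates and delays, with other constants. The proof of \eqref{eq:drift} works with $(\eta/2,\alpha/2)$ in place of $(\eta,\alpha)$. So $\Psi(t)=\cosh(\eta\|\bv{z}(t)\|/2)$ satisfies $\E_t\Psi(t+1)\le(1-\alpha/2)\Psi(t)+\alpha$. Since $\Psi^2\le\Phi$, the martingale differences $\Psi(t+1)-\E_t\Psi(t+1)$ have bounded second moments. Their averages therefore tend to $0$ almost surely, by the martingale strong law. Summing the drift inequality gives $\limsup_T\frac1T\sum_{T_L\le t<T}\Psi(t)\le2$. Thus the long-run fraction of slots with $\|\bv{z}(t)\|\ge b$ is at most $4e^{-\eta b/2}$, and the counting argument applies on each path with $b=2\log(V)^2/\eta$.

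\section*{Appendix D -- Proof of Theorem \ref{thm:conv}}
\begin{IEEEproof}
Let $\tau$ be the first time $t\ge T_L$ with $\|\bv{z}(t)\|<3/\eta$. By \eqref{eq:z}, $T_D\le\tau$. For $T_L\le t<\tau$ we have $\Phi(t)\ge\cosh3>4$, so \eqref{eq:drift} gives $\E_t\Phi(t+1)\le(1-\alpha/2)\Phi(t)$. By Jensen's inequality,
\[
\E_t\log\Phi(t+1)\le\log\Phi(t)-\alpha/2.
\]
Sum this over $T_L\le t<\min(\tau,T)$, and use $\log\Phi\ge0$ and \eqref{eq:start}. We get $\E\min(\tau,T)-T_L\le2(T_1-T_L)$. Letting $T\to\infty$ finishes the proof.
\end{IEEEproof}

\section*{Appendix E -- Why Dropped Packets Must Be Replaced}
Here we suppose, contrary to \eqref{eq:dyn}, that dropped packets leave the sender and nothing reaches the receiver. We give a system that satisfies the hypotheses of \cite[Theorem 1]{huang15} and has dropping rate $2$ for every large $V$.

There is one state and one commodity, with destination $3$. Links $[1,2]$, $[1,3]$ and $[2,3]$ each take power $0$ or $1$, and then have rate $0$ or $2$, $1$, $1$, respectively. Node $1$ can power at most one link. Let $h_1=h_2=1/2$, $R_{\max}=20$, $U_1(r)=r$ and $U_2(r)=r/4$. Use \eqref{eq:orig} with $c=2/3$, so that $T_L=o(H)$. The slackness assumption of \cite{huang15} holds: admit nothing, harvest $1/4$ per slot at each node, and use $[1,3]$ and $[2,3]$ a quarter of the time.

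Let $\bv{x}^*=(v_1^*,v_2^*,\nu_1^*,\nu_2^*)=(V,V/2,-V,-V/2)$. For $\bv{z}=(z_1,\dots,z_4)$, put $s_1=2(z_1-z_2)+z_3$, $s_2=z_1+z_3$ and $s_3=z_2+z_4$. These are the gains in \eqref{eq:expand} from powering the three links at prices $\bv{x}^*+\bv{z}$. For $\|\bv{z}\|<V/4$, \eqref{eq:expand} gives
\[
g(\bv{x}^*+\bv{z})-g(\bv{x}^*)=\Big(20[-z_1]^++\frac{3z_1}{4}\Big)+\Big(\max(0,s_1,s_2)-\frac{s_1+s_2}{4}\Big)+\frac{|s_3|}{2}.
\]
The three terms are nonnegative and positively homogeneous, and they all vanish only at $\bv{z}=\bv{0}$. So \eqref{eq:sharp} holds near $\bv{x}^*$ with a constant $\rho$, and by convexity it holds on all of $\Lambda$. Learning is exact because there is only one state.

After $T_L$, node $2$ admits nothing, because its data price is at least $V/2-H>V/4$. Node $1$ admits $20$ packets whenever $Q_1<H$, and it sends at most $2$ per slot. Hence $Q_1(t)\ge H-2$ for all $t\ge t_1\triangleq T_L+\lceil H/18\rceil$. Node $1$ harvests at most $t/2$ by time $t$, so it delivers at most $t$ packets to node $2$. Thus $Q_2(t)\le20T_L+2t_1\le H/4$ for $t\le2t_1$ when $V$ is large.

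Whenever $Q_1\ge H-2$ and $Q_2\le H/4$, we have
\[
s_1=2(Q_1-Q_2)+E_1-H\ge H/2-4>0,\qquad s_1-s_2=Q_1-2Q_2+H>0.
\]
In such a slot node $1$ powers link $[1,2]$, and $E_1(t+1)\le\max(E_1(t)-1/2,\,1/2)$. Since $E_1(t_1)\le t_1/2$, we get $E_1(2t_1)\le1/2$. By induction, in every slot from $2t_1$ on, node $1$ attempts link $[1,2]$ without enough energy and drops two packets, while $Q_2$ receives nothing and stays at most $H/4$.

\end{document}
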